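# Rate Limits for Selection-Driven Mean-Field Optimization: A Barrier for Regular Operators and the Optimal Exponent for Arbitrary Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The operator calculus of Malo et al. (2026) combines mutation, selection, and recombination into one mean-field equation and supplies a Lyapunov principle for exponential convergence. We determine how far such guarantees can extend to *selection-driven* algorithms. In these, the objective enters only through a smooth, bounded, monotone selection score, while mutation and the recombination of two independent parents see neither the objective nor the population law. If states are finite-dimensional and the mutation, recombination, and sampling kernels are Lipschitz, there is a Lipschitz objective with a sharp minimum on which the algorithm attains no exponential rate, even in dimension one. The proof turns a fast algorithm into an impossible multiparty protocol for pointer jumping. If arbitrary states and measurable kernels are allowed, exponential convergence becomes possible. The supremum of the rates that can then be guaranteed for the mean objective gap on the landscape class of Malo et al. is exactly $\gamma/(d+2)$, where $\gamma$ is the recombination rate and $d$ the dimension.

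## 1 Introduction

A genetic algorithm separates variation from evaluation. Mutation and recombination create individuals without consulting the objective, and selection decides which of them reproduce. For a large population, these rules combine into a transport–reaction–jump (TRJ) equation. Malo et al. (2026) derive this equation from regularity conditions on the separate operators and let individuals carry internal states from which candidates are sampled. Their Lyapunov principle (their Theorem 5.2) concludes exponential convergence to the optimum.

In each of their three verified instances, the objective also steers the motion of the states, through a ranked parameter update, a surrogate gradient, or a weighted consensus point. This leaves two questions. Can an algorithm that sees the objective only through smooth selection converge exponentially on their whole landscape class? If so, at what rate?

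Their drift hypothesis cannot settle this, because it must also hold at point masses, where selection does nothing. One might hope to repair it by restricting the laws, using a nonlinear Lyapunov functional, or designing richer states. We therefore bound the trajectories themselves.

A smooth score turns an objective difference $\varepsilon$ into a relative frequency change of order $\varepsilon$ per unit time. This alone does not prevent exponential convergence: an individual has exponentially many ancestors, and recombination can pool their evidence. What matters is how many weak signals can be pooled at once.

**Contributions.** The two theorems concern the mean-field evolution of the selection-driven assemblies of Definition 3.2.

1. *A barrier for regular operators* (Section 4). With finite-dimensional states and Lipschitz kernels, every such assembly fails to converge at any exponential rate on some Lipschitz objective with a sharp minimum (Theorem 4.1). No refinement of the Lyapunov principle can therefore give it an exponential guarantee on the whole landscape class.
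2. *The optimal rate for arbitrary operators* (Section 5). Without these regularity conditions, the optimal exponent for the mean objective gap is $\gamma/(d+2)$ (Theorem 5.1). Stronger selection and faster mutation cannot raise it.
3. *Boundary instances* (Section 6). A hard tournament converges exponentially on the whole class, and a regular assembly does so on the translates of $|y|$. The barrier thus depends both on smoothing the selection rule and on the richness of the class.

**Organization.** Section 2 discusses earlier work, and Section 3 defines the assemblies and the hard landscapes. Sections 4–6 present the results, and Section 7 discusses limitations. The longer proofs are in Appendices A–C.

## 2 Related Work and Scope of the Results

### 2.1 Closest mean-field results

Borghi and Pareschi (2023) prove convergence of the population mean to a prescribed accuracy under sufficiently strong Boltzmann selection. Borghi (2026) proves a particle approximation for a kinetic genetic algorithm. Neto et al. (2026) study concentration of replicator–mutator equilibria as mutation becomes weak. For selection with midpoint recombination, Frouvelle and Taing (2023) prove local exponential convergence to a point mass, which need not lie at the minimizer. These works analyze specified operators, whereas our lower bounds quantify over the operators and the state space.

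### 2.2 Earlier lower bounds

Worden (1995) and MacKay (2003, Chapter 19) study the information gained per generation. MacKay and Kanade (2011) show that recombination can accelerate evolution. Teytaud and Gelly (2006) bound the convergence ratio of comparison-based algorithms. Bounds of this kind limit an exponential rate without excluding one.

Brandenberger, Doron-Arad, and Mossel (2026) prove memory lower bounds for genetic algorithms on parity learning. They restrict the memory of the whole pool. Here the population is infinite, and an effective restriction on each individual follows from Lipschitz continuity. We know of no earlier result that excludes exponential convergence in this setting or identifies the optimal exponent.

The exponent $1/(d+2)$ is familiar from noisy Lipschitz optimization. On objectives with a sharp minimum, however, $n$ adaptive noisy queries achieve error $n^{-1/2}$ up to logarithms (Kleinberg et al., 2008; Bubeck et al., 2011). Our lower bound holds on these objectives, so it does not follow from counting ancestors as queries.

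### 2.3 Mathematical tools

We use the communication lower bound of Viola and Wigderson (2009), stated as Theorem 4.4, and their idea of simulating rounds by blocks of one-way players. The genealogical representation goes back to Wild (1951). Nested bump landscapes appear in Kleinberg et al. (2008).

Lemma 4.3 combines Maurey's sampling argument (Pisier, 1981) with an exponential-moment bound in the spirit of Barnes et al. (2020). Proposition 5.2 is related to the signal-propagation bounds of Evans and Schulman (1999). The construction in Section 5.2 uses classical mode estimation (Parzen, 1962).

## 3 Problem Setup and Convergence Rates

**Notation.** A Markov kernel $P$ acts on measures by $\mu P$ and on functions by $Pg$, and $\langle g,\mu\rangle=\int g\,d\mu$. We write $W_1,W_2$ for Wasserstein distances and $d_{\rm BL}$ for the bounded-Lipschitz distance. The Hellinger distance is given by $H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. The objective is $f:\mathbb R^d\to\mathbb R$, with minimum $f_*$.

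**Definition 3.1 (Sharp objective).** An objective is *sharp* if it is 1-Lipschitz and has a minimizer $y_*$ such that $\|y_*\|\le1$ and $f(y)-f_*\ge\eta\|y-y_*\|$ for some $\eta>0$ and all $y$.

Let $\mathcal F$ be the class defined by the regularity, growth, and basin conditions of Malo et al. (their Assumptions 3.1–3.2). We use only two immediate properties of $\mathcal F$. It contains every sharp objective, and each of its members is locally Lipschitz with a minimizer in the closed unit ball.

### 3.1 Selection-driven assemblies

**Definition 3.2 (Selection-driven assembly).** An assembly consists of the following objects, none of which depends on $f$ or on the population law:

- a standard Borel state space $\mathcal X$ and an initial law $\mu_0$;
- a measurable Markov semigroup $(P_t)$, the mutation;
- an offspring kernel $Q(x,x';\cdot)$ and a recombination rate $\gamma\ge0$;
- a sampling kernel $K$ from $\mathcal X$ to $\mathbb R^d$;
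- a score $\phi\in C_b^\infty(\mathbb R^m)$, $m\ge1$, nondecreasing in its first argument.

The selection rate is
$$\Phi^f(x;\mu)=\int\phi\big(f(y_1),\dots,f(y_m)\big)\,K(x,dy_1)\prod_{i=2}^m(\mu K)(dy_i),$$
with $\mu$-mean $\bar\Phi^f(\mu)$. The case $m=1$ is objective-value selection, and $m\ge2$ includes smoothed tournaments. With $R[\mu]=(\mu\otimes\mu)Q$, the TRJ equation in integrated form is
$$\mu_t=\mu_0P_t+\int_0^tG^f[\mu_s]P_{t-s}\,ds,\qquad G^f[\mu]=-(\Phi^f-\bar\Phi^f)\mu+\gamma(R[\mu]-\mu).\tag{1}$$

It has a unique probability-valued solution $\mu_t^f$ (Appendix A). The search law, mean objective gap, and success mass are
$$\nu_t^f=\mu_t^fK,\qquad \mathcal E_t(f)=\langle f-f_*,\nu_t^f\rangle,\qquad p_\varepsilon(t)=\nu_t^f(f\le f_*+\varepsilon).$$

**Assumption 3.3 (Regularity).** The state space is a Borel subset of some $\mathbb R^{d_x}$, the law $\mu_0$ has a finite first moment, and for some $L\ge1$:

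1. $W_1(P_t(x,\cdot),P_t(x',\cdot))\le Le^{Lt}\|x-x'\|$ and $\int\|z\|P_t(x,dz)\le Le^{Lt}(1+\|x\|)$;
2. $(x,x')\mapsto Q(x,x';\cdot)$ is $L$-Lipschitz in $W_1$, and $\int\|z\|Q(x,x';dz)\le L(1+\|x\|+\|x'\|)$;
3. $x\mapsto K(x,\cdot)$ is $L$-Lipschitz in $W_1$.

For law-independent coefficients and independent mating, these conditions follow from Assumptions 4.5 and 4.7 and hypothesis (ii) of Corollary 6.1 in Malo et al. Their diffusion, selection, and recombination components H, S, R form a regular selection-driven assembly. Their finite-difference drift D is excluded because it reads $f$.

### 3.2 Marked landscapes

Fix an integer $b\ge2$ and put $h_j=d^{-1/2}(2b)^{-j}$. We attach a closed cube $I_w$, the *core*, to each node $w$ of the $b^d$-ary tree. A core at level $|w|=j$ has half-width $h_j$, and the root core $I_\varnothing$ is centered at zero. Each core is divided into $b^d$ congruent *cells*, one per child. The child's core is concentric with its cell and half as wide.

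For a non-root node with center $c_w$, put
$$\psi_w(y)=\min\big\{h_{|w|},\ [2h_{|w|}-\|y-c_w\|_\infty]_+\big\}.$$
This bump equals $h_{|w|}$ on the core and vanishes outside the open cell.

A *marking* is a set $A$ of non-root nodes that contains at most one child of each node and contains an infinite branch $w_1,w_2,\dots$ below the root $w_0=\varnothing$. Define
$$f_A(y)=\operatorname{dist}_\infty(y,I_\varnothing)+\sum_{j\ge1}\Big(h_j-\sum_{w\in A,\,|w|=j}\psi_w(y)\Big).\tag{2}$$

**Lemma 3.4 (Geometry of a marking).** The function $f_A$ is sharp, with $f_*=0$, $\{y_*\}=\bigcap_jI_{w_j}$, and $\eta=1/(8b^2\sqrt d)$. Moreover, $f_A\ge h_{j+1}$ outside $I_{w_j}$.

*Proof.* The $j$th summand lies in $[0,h_j]$ and vanishes at $y_*$. The gradient of $\psi_w$ is supported on its cell minus its core. These sets lie in $I_\varnothing$ and are essentially disjoint, also across levels. Hence the partial sums of (2), and their uniform limit, are 1-Lipschitz.

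For $y\ne y_*$, let $i$ be the first index with $y\notin I_{w_i}$. If $i=0$, then $f_A(y)\ge\operatorname{dist}_\infty(y,I_\varnothing)+h_1$, which gives both lower bounds.

Let $i\ge1$. If $\psi_{w_i}(y)=0$, the $i$th summand is $h_i$, because $w_i$ is the only marked child of $w_{i-1}$. Otherwise $y$ lies in the open cell of $w_i$ and in no level-$i$ core, so the next summand is $h_{i+1}$. In both cases $f_A(y)\ge h_{i+1}$, while $\|y-y_*\|_\infty\le2h_{i-1}=8b^2h_{i+1}$. ∎

## 4 Regular Assemblies: A Barrier to Exponential Convergence

### 4.1 Barrier theorem

**Theorem 4.1 (No exponential rate).** For every $d\ge1$ and every selection-driven assembly satisfying Assumption 3.3, there is a sharp objective $f$, with $\eta=1/(32\sqrt d)$, such that
$$\liminf_{t\to\infty}p_{e^{-\lambda t}}(t)=0\qquad\text{for every }\lambda>0.$$

The state dimension, the Lipschitz constants, the selection strength, and the recombination rate may be arbitrarily large.

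**Corollary 4.2 (Consequences for the convergence modes).** For the assembly and objective of Theorem 4.1 and every $\lambda>0$,
$$\limsup_{t\to\infty}e^{\lambda t}\mathcal E_t(f)=\limsup_{t\to\infty}e^{\lambda t}W_2(\nu_t^f,\delta_{y_*})=\infty.$$
The burn-in time after which $p_\varepsilon(t)$ stays at least $1/2$ is not $O(\log(1/\varepsilon))$.

*Proof.* We have $W_2(\nu_t^f,\delta_{y_*})\ge\mathcal E_t(f)\ge\varepsilon(1-p_\varepsilon(t))$. Take $\varepsilon=e^{-\lambda t/2}$. A logarithmic burn-in time would give $p_{e^{-\lambda t}}(t)\ge1/2$ for some small $\lambda$ and all large $t$. ∎

Thus each of the three exponential conclusions (a)–(c) of Theorem 5.2 in Malo et al. is false on this objective. So is the concentration estimate on which their finite-budget criterion rests.

### 4.2 Compression of the linear response

The next lemma limits the number of signals that a genealogy can amplify. The operator $V$ can have norm $n$. After a short description is subtracted, its amplification is only $O(B)$.

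**Lemma 4.3 (Compression).** Let $\alpha$ be a strictly positive probability on a finite set $X$. Let $n'\le n$ be a random integer and, given $n'$, let $X_1,\dots,X_{n'}$ be independent with law $\alpha$. Let $Y$ be any $X$-valued variable on the same probability space with $\mathbb P(Y=y)\ge e^{-B}$ for all $y$, where $B\ge1$. Put
$$Vs(y)=\mathbb E\Big[\sum_{i\le n'}s(X_i)\,\Big|\,Y=y\Big].$$
Then $\{Vs:\|s\|_\infty\le1\}$ is covered by $\exp(O(n^2B^2))$ sup-norm balls of radius $3B$, with an absolute implied constant.

*Proof.* Write $Vs(y)=\sum_xs(x)g_y(x)\alpha(x)$ with $g_y\ge0$. Put $E_y=\{g_y>4n\}$ and $\kappa_y=\sum_{x\in E_y}g_y(x)\alpha(x)$. Then $\alpha(E_y)\le\kappa_y/(4n)$, and $\kappa_y$ is the conditional expected number of $X_i$ in $E_y$. Jensen's inequality gives
$$e^{\kappa_y}\le e^B\,\mathbb E\,e^{\#\{i:X_i\in E_y\}}\le e^B(1+2\alpha(E_y))^n\le e^{B+\kappa_y/2}.$$
Thus $E_y$ contributes at most $2B$ to $|Vs(y)|$.

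Draw $q=\lceil64n^2B\rceil$ independent pairs $(x_l,\sigma_l)$, where $x_l\sim\alpha$ and $\sigma_l\in\{-1,1\}$ has conditional mean $s(x_l)$. The average
$$\frac1q\sum_l\sigma_l\,g_y(x_l)\mathbf 1_{x_l\notin E_y}$$
is an unbiased estimate of the rest of $Vs(y)$. By Hoeffding's inequality, its error exceeds one with probability at most $2e^{-2B}$. Since $|X|\le e^B$, some sample has error at most one for all $y$. There are at most $(2|X|)^q$ samples. ∎

### 4.3 Pointer jumping

Consider a complete $M$-ary tree of depth $J$. For $j\le J$, *layer* $j$ of the input assigns to each node at depth $j-1$ a pointer to one of its children. Layer $J+1$ assigns a bit to each leaf.

There are $J+1$ players, and player $j$ sees every layer except layer $j$. They write once each on a common board, in the order $1,\dots,J+1$. The last player must output the bit at the leaf reached by following the pointers from the root.

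**Theorem 4.4 (Viola and Wigderson, 2009).** For fixed $J$, every protocol that is correct on all inputs writes $\Omega(M)$ bits in the worst case.

**Structure of the proof of Theorem 4.1.** We encode the pointers in levels $k+1,\dots,2k$ of a marking, where they perturb $f$ by at most $e^{-k}$. Exponential convergence would reveal the final leaf in time $O(k)$.

Over this horizon, regularity lets us round states to $O(k^2)$ bits. We cut the horizon into a bounded number of windows. In each, the population is nearly a bounded-degree polynomial in small perturbations, and each monomial involves boundedly many layers.

The nonlinear terms stay small, and Lemma 4.3 lets players announce the growing part of the linear terms cheaply. Each window costs one round of communication, however large $J$ is. This contradicts Theorem 4.4. The full proof is in Appendix B.

## 5 From Regular to Arbitrary Operators: The Optimal Rate

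We now drop Assumption 3.3 and keep Definition 3.2.

**Theorem 5.1 (Optimal exponent).** Let $d\ge1$ and $\gamma\ge0$.

(a) If $\lambda>\gamma/(d+2)$, then for every selection-driven assembly with recombination rate $\gamma$ there is a sharp objective $f$ with $\limsup_{t\to\infty}e^{\lambda t}\mathcal E_t(f)=\infty$.

(b) If $0<\lambda<\gamma/(d+2)$, then one selection-driven assembly with recombination rate $\gamma$ satisfies $\mathcal E_t(f)=O(e^{-\lambda t})$ for every $f\in\mathcal F$. The implied constant may depend on $f$.

In particular, without recombination no positive rate can be guaranteed. The proofs are in Appendix C.

### 5.1 Operator-wise information bound

Part (a) rests on a converse to operator-wise dissipation bounds. Consider the squared Hellinger distance between the populations for two objectives. Mutation does not increase it, and recombination increases it at rate at most $\gamma$. Selection supplies a source term, and its own growth rate is integrable if both runs converge exponentially.

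**Proposition 5.2 (Information growth).** Fix a selection-driven assembly and $C_0,\lambda,\zeta>0$. Let $f,f'\ge0$ satisfy $\|f-f'\|_\infty\le1$. Suppose that $\langle f\wedge1,\nu_t^f\rangle$ and $\langle f'\wedge1,\nu_t^{f'}\rangle$ are at most $C_0e^{-\lambda t}$ for all $t$. Then
$$H^2(\mu_t^f,\mu_t^{f'})\le C\int_0^te^{(\gamma+\zeta)(t-s)}\,\|f-f'\|^2_{L^2(\nu_s^{f'})}\,ds,$$
where $C$ is independent of $f$, $f'$, and $t$.

### 5.2 A matching assembly

Take $m=1$ and a score with $\phi'>0$ and values in $[0,\omega]$, where $0<\omega<\gamma-(d+2)\lambda$.

A state consists of a clock $c$ and nonempty finite lists $z_1,z_2,\dots$ of points of $U=[-1,1]^d$. Initially $c=0$, and each list holds one independent uniform point.

- **Mutation** advances the clock at unit speed.
- **Recombination** copies the first parent while $c<1$. Afterwards it concatenates the parents' $j$th lists for every $j>c$ and copies everything else from the first parent.
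- **Sampling before time one** returns the first point of $z_j$ when $c\in[1/(j+1),1/j)$, and the origin when $c=0$.
- **Sampling for $c\in[j,j+1)$, $j\ge1$,** divides $U$ into $\lceil n^{1/(d+2)}\rceil^d$ congruent cubes, where $n$ is the length of $z_j$. It returns the center of the cube holding the most points of $z_j$, with a fixed tie rule.

Each list is exposed to selection once, grows while hidden from selection, and is then used for one unit of time. Separate lists prevent later selection from biasing evidence that has not yet been used.

## 6 Boundary Instances

### 6.1 Hard tournaments

Take $\mathcal X=U$, $K(x,\cdot)=\delta_x$, a uniform initial law, and no mutation or recombination. Use the discontinuous score $\phi(v_1,v_2)=\omega\operatorname{sign}(v_1-v_2)$ with $\omega>0$. Antisymmetry gives the classical takeover equation $\dot p_\varepsilon=\omega p_\varepsilon(1-p_\varepsilon)$ (cf. Goldberg and Deb, 1991).

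For $f\in\mathcal F$ and $\varepsilon\le\max_U(f-f_*)$, we have $p_\varepsilon(0)\ge c\varepsilon^d$. Hence $1-p_\varepsilon(t)\le\min\{1,Ce^{-\omega t}\varepsilon^{-d}\}$. Integration in $\varepsilon$ gives $\mathcal E_t(f)=O(te^{-\omega t/d})$.

By Theorem 4.1, every fixed $C_b^\infty$ monotone smoothing of this rule loses the class-wide exponential guarantee. No regular choice of the other components in Definition 3.2 restores it.

### 6.2 A regular assembly for a known shape

Let $d=1$, $\gamma>0$, and $f_\theta(y)=|y-\theta|$ with $|\theta|\le1$. Take $m=1$ and a score with values in $[0,\omega]$, where $0<\omega<\gamma/2$, such that $\phi(0)=0$ and $\phi=\omega$ on $[1,\infty)$.

A state is a clock $c$ and a point $z$ of the closed complex unit disk. Initially $c=0$ and $z$ is uniform on the circle. Mutation advances the clock, and recombination replaces $z$ by $z+\chi_0(c)(z'-z)/2$. The candidate is $\arg z$ with probability $\chi_1(c)\chi_2(|z|)\chi_3(\arg z)$, and is $3$ otherwise.

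The cutoffs are Lipschitz with values in $[0,1]$. With $\kappa$ and $T$ specified below:

- $\chi_0$ is zero on $[0,1]$ and one on $[2,\infty)$;
- $\chi_1(c)=1-c$ on $[0,1]$, and $\chi_1$ is zero on $[1,T]$ and one on $[T+1,\infty)$;
- $\chi_2$ is zero near $0$ and one on $[\kappa/4,1]$;
- $\chi_3$ is one on $[-2,2]$ and zero outside $[-3,3]$.

This assembly is regular. Its selection rate depends on $z$ only through $|z|$ and the unsigned angle between $z$ and $e^{i\theta}$. By symmetry, the mean of $z$ is $\kappa_te^{i\theta}$ with $\kappa_t$ real. At time one the density is a nonconstant, nonincreasing function of that angle. So $\kappa:=\kappa_1$ is positive, and it does not depend on $\theta$, $T$, or $\chi_2$.

For $t\ge2$, the variance $v_t\le1$ of $z$ satisfies $\dot v_t\le-(\gamma/2-\omega)v_t$. The mean is constant on $[1,T]$, and afterwards $|\dot\kappa_t|\le\omega\sqrt{v_t}$. A large $T$ therefore ensures $\kappa_t\ge\kappa/2$ for all $t\ge1$.

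For $t\ge T+1$, the Lipschitz kernel $K$ equals $\delta_\theta$ at the mean state. Hence
$$\mathcal E_t(f_\theta)=O(\sqrt{v_t})=O(e^{-(\gamma/4-\omega/2)t}).$$

## 7 Discussion and Limitations

**What the bounds provide.** For selection-driven assemblies, Lipschitz finite-dimensional operators are incompatible with an exponential guarantee on the whole landscape class. Such a guarantee needs narrower landscapes, another form of access to the objective or the population, or irregular operators. If only regularity is given up, the best exponent is $\gamma/(d+2)$.

**What remains open.** Theorem 4.1 does not identify the best subexponential order. Theorem 5.1 does not decide whether the endpoint $\gamma/(d+2)$ is attained. The assembly of Section 5.2 shows that the exponent is sharp, but it is not a practical method.

**What the model excludes.** We do not treat mutation or mating that depends on the population law, objective-dependent motion, or scores whose steepness grows during the run. In particular, we make no claim about CMA-ES or consensus-based optimization. The hard objectives are nonsmooth. All statements concern the mean-field search law, not the best candidate of a finite run.

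## Appendix A Genealogies and Stability

Adding a constant to $\phi$ does not change (1). We may therefore assume $\phi/\Lambda\in[1/4,3/4]$ for some $\Lambda>0$.

A *selection event* takes parents $x_0,\dots,x_m$ and samples $y_i\sim K(x_i,\cdot)$ for $i\ge1$. It then tosses a *coin* with heads probability $\phi(f(y_1),\dots,f(y_m))/\Lambda$, and returns $x_0$ on heads and $x_1$ on tails. For independent parents with law $\mu$, its output law $\mathsf S^f[\mu]$ satisfies
$$\Lambda(\mathsf S^f[\mu]-\mu)=-(\Phi^f-\bar\Phi^f)\mu.$$

Grow a tree backward from time $t$. Each line splits into two lines at rate $\gamma$ and into $m+1$ lines at rate $\Lambda$. Give the leaves independent states with law $\mu_0$. Move these states forward by $P$, applying $Q$ or a selection event at each split. Conditioning on the split nearest the root shows that the law of the root solves (1).

After $i$ splits, the next occurs at rate at most $\beta(i+1)$, where $\beta=m(\gamma+\Lambda)$. Comparison with a Yule process gives
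$$\mathbb P(\text{at least }i\text{ splits in time }t)\le(1-e^{-\beta t})^i.\tag{3}$$

The map $G^f[\mu]$ is Lipschitz in $\mu$ for total variation and in $f$ for the supremum norm. Grönwall's lemma gives uniqueness and
$$\|\mu_t^f-\mu_t^{f'}\|_{\rm TV}\le C_t\|f-f'\|_\infty.\tag{4}$$

Now assume regularity, let $f$ be 1-Lipschitz, and write $F_t^f$ for the flow of (1). For bounded Lipschitz $g$, the quantity $\langle g,G^f[\mu]\rangle$ is the integral of a bounded Lipschitz function against $\mu^{\otimes(m+1)}$. Thus $G^f$ is Lipschitz for $d_{\rm BL}$. Grönwall's lemma gives, uniformly in such $f$,
$$d_{\rm BL}(F_t^f\mu,F_t^f\mu')\le Ce^{Ct}d_{\rm BL}(\mu,\mu'),\qquad \langle\|x\|,\mu_t^f\rangle\le Ce^{Ct}.\tag{5}$$
For the moment bound, use $\mathsf S^f[\mu]\le2\mu$ and the growth conditions, first for trees of bounded depth and then by monotone convergence.

## Appendix B Proof of Theorem 4.1

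### B.1 Reduction to a finite family

Take $b=2$. Let $\Sigma$ be the compact product space of markings in which every node has exactly one marked child. For $\lambda,p,t_0>0$, put
$$\mathcal O=\{A\in\Sigma:\ \nu_t^{f_A}(f_A\le e^{-\lambda t})<p\text{ for some }t\ge t_0\}.$$
The map $A\mapsto f_A$ is continuous for the uniform distance. By (4), the displayed probability is upper semicontinuous in $A$, so $\mathcal O$ is open.

It suffices to prove that $\mathcal O$ is dense. Baire's theorem then gives a marking in all the sets with $t_0\in\mathbb N$ and $\lambda=p=1/t_0$, and this marking proves the theorem.

Suppose instead that $\mathcal O$ misses a cylinder, specified by the marked children of finitely many nodes. Fix the constants
$$r=\lceil180\beta/\lambda\rceil,\qquad N=r+2,\qquad D=N^r,\qquad J=r(D+1)+1.$$
Let $k$ be a large multiple of $J$, and put
$$\ell=k/J,\qquad M=2^{d\ell},\qquad \Delta=\frac{k}{60\beta J},\qquad n=\lfloor e^{k/(20J)}\rfloor,\qquad T=rJ\Delta\ge\frac{3k}\lambda.$$
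Below, implied constants depend neither on $k$ nor on the pointer-jumping input.

Fix a marking in the cylinder, and let $w_k$ be the level-$k$ node of its branch. The descendants of $w_k$ at levels $k,k+\ell,\dots,2k$ form an $M$-ary tree of depth $J$.

A pointer at a node $v$ of this tree is a word of $\ell$ child indices. For $0\le i<\ell$, at every node $i$ levels below $v$, mark the child given by letter $i+1$ of that word. Keep all other marks. For large $k$, the resulting marking lies in the cylinder. Its branch passes through the leaf $w_{2k}$ reached by the pointers.

Let $f^0$ be the objective for one fixed input. By (2), the objective for any input has the form
$$f=f^0+\sum_{j=1}^Jf_j,\qquad\|f_j\|_\infty\le e^{-k},\tag{6}$$
where $f_j$ depends only on layer $j$. For large $k$, we have $T\ge t_0$ and $e^{-\lambda T}\le e^{-3k}<h_{2k+1}$. Lemma 3.4 therefore gives, for every input,
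$$\nu_T^f(I_{w_{2k}})\ge p.\tag{7}$$

### B.2 Discretization

Put $\xi=e^{-k^2}$. Let $X$ be a maximal $\xi$-separated subset of $\{x\in\mathcal X:\|x\|\le1/\xi\}$. Then $B:=\log(|X|/\xi)=O(k^2)$. To *round* a state, move it to a nearest point of $X$ and then, with probability $\xi$, replace it by a uniform point of $X$.

One *step* $\widehat F^f$ draws a genealogical tree of duration $\Delta$, evaluates it with independent leaves from the input law, and rounds the root. If the number of leaves plus splits exceeds $n$, the step discards the tree and rounds a fixed state instead. By (3), this happens with probability at most
$$\exp\big(-e^{-k/(60J)}(n-1)/(m+1)\big)\le\xi.$$
Every point of $X$ has output probability at least $e^{-B}$.

Let $\widehat\mu_0$ be the rounded initial law, and put $\widehat\mu_{i+1}=\widehat F^f\widehat\mu_i$ and $\delta_i=d_{\rm BL}(\widehat\mu_i,\mu^f_{i\Delta})$. Then $\delta_0=O(\xi)$.

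By (5), $F_\Delta^f\widehat\mu_i$ is within $e^{O(k)}\delta_i$ of $\mu^f_{(i+1)\Delta}$. A Lipschitz cutoff and the moment bound show that its mass outside the ball of radius $1/\xi$ is at most $e^{O(k)}(\delta_i+\xi)$. Discarding and rounding add an error of at most twice this mass plus $O(\xi)$. Thus $\delta_{i+1}\le e^{O(k)}(\delta_i+\xi)$. Since $rJ$ is constant,
$$d_{\rm BL}(\widehat\mu_{rJ},\mu_T^f)\le e^{-k^2+O(k)}.\tag{8}$$

### B.3 Expansion in the weak signals

The *record* $Z$ of a coin consists of its candidates $y_1,\dots,y_m$ and its outcome. Let $1+u(Z)$ be the ratio of the probabilities of that outcome under $f$ and under $f^0$. The denominator is at least $1/4$. Taylor's theorem for $\phi$ and (6) give
$$u=\sum_{|S|\le N}u_S+\varrho_u,\qquad\|u_S\|_\infty=O(e^{-k}),\qquad\|\varrho_u\|_\infty=O(e^{-(N+1)k}).\tag{9}$$
Here $S\subseteq\{1,\dots,J\}$, and $u_S$ depends only on the layers in $S$. Put $u_S=0$ for larger sets.

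A *window* consists of $J$ steps. Given a strictly positive law $\alpha_0$ on $X$, put $\alpha_j=\widehat F^{f^0}\alpha_{j-1}$. Nesting the $J$ steps produces one tree with at most $\Gamma:=n^J\le e^{k/20}$ leaves and coins.

Changing the input law to $(1+s)\alpha_0$ and the objective to $f$ changes only the laws of these leaves and coins. Hence the output law is $(1+\Psi(s,u))\alpha_J$, where
$$1+\Psi(s,u)(x)=\mathbb E\Big[\prod_{\text{leaves}}(1+s(X_l))\prod_{\text{coins}}(1+u(Z_c))\ \Big|\ \text{output}=x\Big],\tag{10}$$
and the expectation uses $\alpha_0$ and $f^0$.

Formula (10) defines a polynomial in every bounded pair $z=(s,u)$. Give such pairs the supremum norm. The degree-$a$ part of $\Psi$ comes from an $a$-linear map $\Psi^{(a)}$ of norm at most $\Gamma^a$. Consequently, on $\|z\|\le1/(2\Gamma)$, the map $\Psi$ is $4\Gamma$-Lipschitz, and its terms of degree above $N$ have total norm at most $2(\Gamma\|z\|)^{N+1}$.

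Conditioning on the leaves of each successive step gives $\Psi^{(1)}(s,u)=v_J$, where
$$v_0=s,\qquad v_j=V_jv_{j-1}+U_ju.\tag{11}$$
Here $V_j$ is the conditional expected sum over the leaves of step $j$, to which Lemma 4.3 applies. The operator $U_j$ is the corresponding sum over coins and has norm at most $n$.

### B.4 One round per window

Call an object *public* if it is determined by the messages of completed rounds. Call it *$S$-local* if it is determined by those messages and the layers in $S$. A *round* consists of one $S$-local message for each $S$ with $|S|\le D$. There are at most $2^J=O(1)$ such sets.

**Lemma B.1 (Simulation).** There is an $r$-round protocol with $O(n^2B^2)$ bits such that, after $i\le r$ rounds,
$$\widehat\mu_{iJ}=\Big(1+\sum_{|S|\le N^{i+1}}s_S+\varrho\Big)\alpha,$$
where $\alpha$ is a public, strictly positive law, each $s_S$ is $S$-local, and
$$\|s_S\|_\infty\le k^{O(1)}e^{-k/2},\qquad\|\varrho\|_\infty=O\big(\Gamma^ie^{-2(N+1)k/5}\big).\tag{12}$$

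*Proof.* Since $N=r+2$, the bound on $\varrho$ is $O(e^{-k})$ for every $i\le r$. For $i=0$, take $\alpha=\widehat\mu_0$ and all other terms zero.

Assume the statement for some $i<r$, and apply Appendix B.3 with $\alpha_0=\alpha$. The maps $\Psi^{(a)},V_j,U_j$ are public. Put $z_S=(s_S,u_S)$ and $z=\sum_Sz_S$. For large $k$,
$$\Gamma\sum_S\|z_S\|\le k^{O(1)}e^{-9k/20}\le e^{-2k/5}.$$
The Lipschitz and truncation bounds, together with (9), give
$$\widehat\mu_{(i+1)J}=\Big(1+\sum_{a=1}^N\Psi^{(a)}(z,\dots,z)+\varrho'\Big)\alpha_J,\qquad\|\varrho'\|_\infty=O\big(\Gamma^{i+1}e^{-2(N+1)k/5}\big).$$

*Nonlinear terms.* For $2\le a\le N$, the term $\Psi^{(a)}(z_{S_1},\dots,z_{S_a})$ has norm at most $k^{O(1)}e^{-9k/10}$. It is local to $S_1\cup\dots\cup S_a$, a set of size at most $N^{i+2}$. These terms satisfy (12) without any communication.

*Linear terms.* Fix $S$ with $|S|\le N^{i+1}\le D$. Let $\vartheta_0\ge e^{-k/2}$ be the input-independent bound on $\|s_S\|_\infty$ in (12), and put $\vartheta_j=(4B)^j\vartheta_0$.

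Start from $\tilde v_0=s_S$. For $j=1,\dots,J$, use the cover of Lemma 4.3, scaled by $\vartheta_{j-1}$, to choose a center $c_j$ with
$$\|V_j\tilde v_{j-1}-c_j\|_\infty\le3B\vartheta_{j-1},$$
and set $\tilde v_j=V_j\tilde v_{j-1}-c_j+U_ju_S$. Since $\|U_ju_S\|_\infty=O(ne^{-k})\le\vartheta_0$, we have $\|\tilde v_j\|_\infty\le\vartheta_j$, so the construction can continue.

The message for $S$ lists the indices of $c_1,\dots,c_J$. It is $S$-local and has $O(n^2B^2)$ bits. Applying (11) to $z_S$ gives
$$v_j-\tilde v_j=V_j(v_{j-1}-\tilde v_{j-1})+c_j.$$
After the round, $\Psi^{(1)}(z_S)$ is therefore a public function plus the $S$-local function $\tilde v_J$. The norm of the latter is at most $\vartheta_J=k^{O(1)}e^{-k/2}$.

*Recentering.* We have obtained
$$\widehat\mu_{(i+1)J}=\Big(1+c+\sum_{|S|\le N^{i+2}}\tilde s_S+\varrho'\Big)\alpha_J,$$
where $c$ is public, $\|c\|_\infty=o(1)$, and each $\tilde s_S$ is $S$-local with norm at most $k^{O(1)}e^{-k/2}$.

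Both laws have mass one, so the public number $\bar c=\langle c,\alpha_J\rangle$ also satisfies $|\bar c|\le k^{O(1)}e^{-k/2}$. Take $(1+c-\bar c)\alpha_J$ as the new public law. Add $\bar c$ to $\tilde s_\varnothing$, and divide all $\tilde s_S$ and $\varrho'$ by $1+c-\bar c\ge1/2$. This gives the statement for $i+1$. ∎

### B.5 Completion of the proof

After $r$ rounds, the public law $\alpha$ is within $o(1)$ of $\widehat\mu_{rJ}$ in total variation. For each leaf $w$ of the $M$-ary tree, put $g_w=K(\psi_w/h_{2k})$. These functions are nonnegative, sum to at most one, and have bounded-Lipschitz norm $e^{O(k)}$.

By (7) and (8), $\langle g_{w_{2k}},\alpha\rangle\ge p-o(1)$. Thus the public list
$$\mathcal L=\{w:\langle g_w,\alpha\rangle\ge p/2\}$$
contains the correct leaf and has at most $2/p$ entries.

Now divide players $1,\dots,J-1$ into $r$ consecutive blocks of size $D+1$. Block $i$ carries out round $i$. The message for $S$ is written by the first player of the block whose index is not in $S$. Such a player exists because $|S|\le D$, and this player sees all the layers in $S$.

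Player $J$ then writes the bits at the leaves in $\mathcal L$. Player $J+1$ sees all pointers, identifies the correct leaf, and outputs its bit.

The protocol is always correct and writes
$$O(n^2B^2)=O(k^4e^{k/(10J)})=o(2^{dk/J})=o(M)$$
bits. This contradicts Theorem 4.4. Hence $\mathcal O$ is dense, and Theorem 4.1 follows. ∎

## Appendix C Optimal Rate: Proofs

### C.1 Proof of Proposition 5.2

Replace $\phi(v)$ by $\phi(v)-\phi(0,v_2,\dots,v_m)$, which leaves (1) unchanged. By monotonicity, $0\le\phi(v)\le C(v_1\wedge1)$ for $v_1\ge0$. Thus $0\le\Phi^f(\cdot;\mu)\le Cg$, where $g=K(f\wedge1)$.

For two laws $\mu,\mu'$, put $H=H(\mu,\mu')$ and
$$\delta=\|f-f'\|_{L^2(\mu'K)},\qquad\epsilon=\langle f\wedge1,\mu K\rangle^{1/2}+\langle f'\wedge1,\mu'K\rangle^{1/2}.$$
Jensen's inequality gives $\|g\|_{L^2(\mu)}+\|g\|_{L^2(\mu')}\le\epsilon+\delta$.

**Selection.** Put $a=\Phi^f(\cdot;\mu)-\bar\Phi^f(\mu)$ and $a'=\Phi^{f'}(\cdot;\mu')-\bar\Phi^{f'}(\mu')$. Then $-a\le C\epsilon$. We also have
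$$\begin{aligned}|\Phi^f(\cdot;\mu)-\Phi^f(\cdot;\mu')|&\le CHg,\\ \|\Phi^f(\cdot;\mu')-\Phi^{f'}(\cdot;\mu')\|_{L^2(\mu')}&\le C\delta,\\ |\langle\Phi^f(\cdot;\mu),\mu-\mu'\rangle|&\le CH(\epsilon+\delta).\end{aligned}$$
These follow, respectively, from $\|\mu-\mu'\|_{\rm TV}\le2H$, the Lipschitz bound on $\phi$, and Cauchy–Schwarz. Since $H\le\sqrt2$, they imply $\|a-a'\|_{L^2(\mu')}\le C(\epsilon H+\delta)$.

Let $\rho,\rho'$ be densities of $\mu,\mu'$ with respect to a common measure. Up to $O(\tau^2)$ in $L^2$,
$$\sqrt{(1-\tau a)\rho}-\sqrt{(1-\tau a')\rho'}=(1-\tfrac\tau2a)(\sqrt\rho-\sqrt{\rho'})-\tfrac\tau2(a-a')\sqrt{\rho'}.$$
After the step $\mu\mapsto(1-\tau a)\mu$, the Hellinger distance is therefore at most $(1+C\tau\epsilon)H+C\tau\delta+O(\tau^2)$.

**Recombination.** The quantity $H^2$ is jointly convex, subadditive under products, and nonincreasing under a common kernel. So the step $\mu\mapsto(1-\gamma\tau)\mu+\gamma\tau R[\mu]$ multiplies it by at most $1+\gamma\tau$.

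Let $T_\tau^f$ be selection followed by recombination. Young's inequality gives
$$H^2(T_\tau^f\mu,T_\tau^{f'}\mu')\le\big(1+\tau(\gamma+\zeta+C\epsilon)\big)H^2+C_\zeta\tau\delta^2+O(\tau^2).\tag{13}$$

**Mutation and passage to the limit.** Starting from $\mu_0$, iterate
$$\mu\longmapsto\frac1\tau\int_0^\tau T_\tau^f[\mu P_s]\,P_{\tau-s}\,ds.$$
In total variation, $T^f_\tau\mu=\mu+\tau G^f[\mu]+O(\tau^2)$, and $\mu^f_{t+s}=\mu^f_tP_s+O(\tau)$ for $s\le\tau$. The iteration thus has local error $O(\tau^2)$. It is $(1+O(\tau))$-Lipschitz, so its error on bounded time intervals is $O(\tau)$.

Mutation does not increase $H^2$, and convexity lets us average (13) over $s$. Both $\epsilon$ and $\delta$ are uniformly continuous in total variation. Iterating and letting $\tau\downarrow0$ gives
$$H^2(\mu_t^f,\mu_t^{f'})\le C_\zeta\int_0^t\exp\Big(\int_s^t(\gamma+\zeta+C\epsilon_u)\,du\Big)\delta_s^2\,ds,$$
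with $\epsilon$ and $\delta$ evaluated along the two solutions. Finally, $\int_0^\infty\epsilon_u\,du\le4\sqrt{C_0}/\lambda$. ∎

### C.2 Proof of Theorem 5.1(a)

Choose $b\ge2$ and $\zeta>0$ so that $\gamma'=\gamma+2\zeta$ satisfies
$$\frac{\gamma'}\lambda<2+\frac{d\log b}{\log(2b)}.\tag{14}$$
Use the markings that consist of a single branch $\theta=(\theta_1,\theta_2,\dots)$. Write $\mu_t^\theta,\nu_t^\theta$ for the laws under $f_\theta$.

Suppose that $\mathcal E_t(f_\theta)=O(e^{-\lambda t})$ for every $\theta$. By (4), the sets
$$\{\theta:\langle f_\theta\wedge1,\nu_t^\theta\rangle\le C_0e^{-\lambda t}\text{ for all }t\},\qquad C_0\in\mathbb N,$$
are closed, and they cover the compact space of branches. By Baire's theorem, one of them contains all branches through some node, say at level $k_0$. Let $\theta$ be uniform among these branches. For $k\ge k_0$, put
$$q_k(t)=\mathbb E\,\nu_t^\theta(I_{\theta_k}),\qquad u_k=\sup_{t\ge0}e^{-\gamma't}q_k(t)\le1.$$

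Let $\theta'$ agree with $\theta$ through level $k$ and continue independently. Then $|f_\theta-f_{\theta'}|\le h_k\mathbf 1_{I_{\theta_k}}$. Proposition 5.2 gives
$$\mathbb E\,H^2(\mu_t^\theta,\mu_t^{\theta'})\le Ch_k^2\int_0^te^{(\gamma+\zeta)(t-s)}q_k(s)\,ds\le Ch_k^2u_ke^{\gamma't}.$$

Given $\theta'$, the node $\theta_{k+1}$ is a uniform child of $\theta_k$. Hence $\mathbb E\,\nu_t^{\theta'}(I_{\theta_{k+1}})\le b^{-d}q_k(t)$. For every Borel set $E$,
$$\sqrt{\nu_t^\theta(E)}\le\sqrt{\nu_t^{\theta'}(E)}+H(\mu_t^\theta,\mu_t^{\theta'}).$$
Minkowski's inequality now yields
$$\sqrt{q_{k+1}(t)}\le b^{-d/2}\sqrt{q_k(t)}+Ch_k\sqrt{u_k}\,e^{\gamma't/2}.\tag{15}$$
In particular, $\sqrt{u_{k+1}}\le(b^{-d/2}+Ch_k)\sqrt{u_k}$. Since $\sum_kh_k<\infty$, it follows that $u_k\le Cb^{-dk}$.

Take $t=\lambda^{-1}\log(4C_0/h_{k+2})$. Lemma 3.4 and Markov's inequality give $q_{k+1}(t)\ge3/4$. Substituting in (15),
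$$0<\sqrt{3/4}-\sqrt{1/2}\le C(2b)^{-k}\,b^{-dk/2}\,(2b)^{k\gamma'/(2\lambda)}.$$
By (14), the right side tends to zero as $k\to\infty$, a contradiction. ∎

### C.3 Proof of Theorem 5.1(b)

Use the assembly of Section 5.2 and put $\kappa=\gamma-\omega>(d+2)\lambda$. Constants may depend on $f$.

**Law of a hidden list.** Before time one, only selection changes the law of the lists. It acts on list $j$ for a time $\delta_j=1/(j(j+1))$. At time one, the lists are therefore independent single points, with densities
$$\pi_j(y)\propto e^{-\delta_j\phi(f(y))}\qquad\text{on }U.$$

During $[1,j)$, the law of $(z_1,\dots,z_j)$ solves a closed equation whose selection rate does not depend on $z_j$. Replacing $z_j$ by its length $n_j$ gives another closed equation.

Take the solution of the latter and fill the last list with $n_j$ independent draws from $\pi_j$. Concatenation preserves this form, so the result solves the former equation. By uniqueness, at time $j$ and given $n_j$, the list $z_j$ is an independent sample from $\pi_j$.

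**Length of the list.** For $\sigma>0$ and $1\le t\le j$, put $Y=e^{-\sigma n_j}$ and $u(t)=\langle Y,\mu_t\rangle$. Since $0\le\Phi\le\omega$ and $[u-Y]_+\le u(1-Y)$,
$$\dot u=\gamma(u^2-u)+\langle\Phi\,(u-Y),\mu_t\rangle\le-\kappa u(1-u).$$
With $u(1)=e^{-\sigma}$, this gives $u(j)\le\sigma^{-1}e^{-\kappa(j-1)}$. Taking $\sigma=1/x$ gives $\mu_j(n_j\le x)\le x\,e^{1-\kappa(j-1)}$. Integrating this tail bound,
$$\langle n_j^{-a},\mu_j\rangle\le C_ae^{-a\kappa j}\qquad(0<a<1).\tag{16}$$

**Quality of the candidate.** The densities $\pi_j$ are uniformly bounded and uniformly Lipschitz on $U$. Let $\widehat\pi$ be the histogram of $n$ independent draws on $q^d$ cubes, where $q=\lceil n^{1/(d+2)}\rceil$. Bernstein's inequality and a union bound give
$$\mathbb E\|\widehat\pi-\pi_j\|_\infty\le C\Big(\frac1q+\sqrt{\frac{q^d\log(2n)}n}+\frac{q^d\log(2n)}n\Big)\le Cn^{-1/(d+2)}\log(2n).$$

Since $\phi'$ has a positive minimum on $f(U)$ and $y_*\in U$, the returned candidate $\widehat y$ satisfies
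$$c\,\delta_j\,(f(\widehat y)-f_*)\le\pi_j(y_*)-\pi_j(\widehat y)\le2\|\widehat\pi-\pi_j\|_\infty.$$
Together with (16), this gives $\mathcal E_j(f)\le Cj^2e^{-a\kappa j}$ for every $0<a<1/(d+2)$.

During $[j,j+1)$, recombination copies $z_j$, so only selection changes its law. Selection multiplies that law by a density of at most $e^\omega$. Thus $\mathcal E_t(f)\le e^\omega\mathcal E_j(f)$ on this interval. Choosing $a$ with $a\kappa>\lambda$ completes the proof. ∎
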